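\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\triplets}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How many clusters can correlation clustering with relative distance comparisons find?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ukkonen's variant of correlation clustering looks for a partition that satisfies as many odd-one-out triplets as possible. The number of clusters is not part of the input, so it appears to be chosen by the data. We ask which numbers and sizes of clusters the data can choose at all, and find that the objective is very restrictive. When every three items are compared once, an optimal solution never contains five clusters of the same size, however well the data are separated.

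We characterise exactly the attainable cluster sizes when no cluster holds more than half of the items, and we determine for every $k$ the least number of items on which an optimal solution can have $k$ clusters. The largest possible number of clusters on $n$ items is $\log_\rho n+O(1)$, where $\rho=(\sqrt{17}-1)/2$. This is attained by noise-free Euclidean data with a unique optimum. An approximate form of the restriction already holds for a linear number of random comparisons, whatever the answers are. Finally, we show that one extra term in the cost makes all cluster proportions attainable, and we find the least coefficient for which it does so.
\end{abstract}

\section{Introduction}
People who cannot put a number on the distance between two images can often say which of three images is the odd one out. Ukkonen \cite{Ukkonen17} proposed to cluster items directly from such answers. A clustering satisfies an answer if it puts the two similar items together and the outlier elsewhere, and the cost is the number of unsatisfied answers. He proved that minimising this cost is NP-hard, gave an $O(\log n)$ approximation algorithm, and designed a fast heuristic.

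One attraction of the approach, inherited from correlation clustering \cite{BansalBC04}, is that the user does not supply the number of clusters. The concluding section of \cite{Ukkonen17} therefore suggests it as a general non-parametric method, fed with the triplets of a distance matrix. It also raises the question of what clusterings would result, and how they depend on the separation and the diameter of the clusters.

In this paper we study a question that comes before any such dependence: {\em which clusterings are optimal for at least one input?} For ordinary correlation clustering the answer is all of them, because every partition has an instance on which it alone has zero cost. Kleinberg \cite{Kleinberg02} calls this property richness. With triplets it fails badly. A worker who sees items from three different clusters must still name a closest pair, and every such answer is a vote for merging two clusters. When there are many clusters, these votes outnumber the answers that keep the clusters apart.

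The closest precedent is the resolution limit of modularity, which Fortunato and Barth\'elemy \cite{FortunatoB07} derived by merging two communities. Our necessary condition uses the same move. Krings and Blondel \cite{KringsB11} bound community sizes from above for related objectives. Within comparison-based clustering, Perrot et al.\ \cite{PerrotEG20} prove that planted clusters can be recovered, but by a different method, a semidefinite program with a tuning parameter. We know of no earlier bound on the number or the sizes of the clusters for the objective of \cite{Ukkonen17}. The necessary condition is short to prove. Most of our work goes into showing that it is also sufficient, and into solving the extremal problem that it defines.

\textbf{Our results are as follows:}
\begin{enumerate}
\item We give cubic inequalities that the cluster sizes of an optimal solution obey when every three items are compared once. If no cluster holds more than half of the items, these inequalities are the only restriction (Section~\ref{sect:sizes}).
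\item We determine the least number of items that allows $k$ clusters. For $k=3,4,5,\dots$ it is $4,7,12,20,32,51,80,126,198,\dots$, and it grows like $\rho^k$ with $\rho=(\sqrt{17}-1)/2$ (Section~\ref{sect:number}).
\item We show that the same growth rate is attained by arbitrarily well separated Euclidean point sets, and we describe the cluster proportions that such sets attain (Section~\ref{sect:euclid}).
\item We extend the restriction to randomly sampled comparisons, give a modified cost that removes it, and discuss the experiments of \cite{Ukkonen17} (Section~\ref{sect:practice}).
\end{enumerate}

\section{Problem definitions and analysis}
\label{sect:sizes}
Let $U$ be a set of $n\ge3$ items. A {\em triplet} $(a,b,c)$ of distinct items states that $\{a,b\}$ is the {\em close pair} and $c$ the outlier. A clustering $f$ assigns a label to each item, and we identify clusterings that give the same partition. It {\em satisfies} $(a,b,c)$ if $f(a)=f(b)\ne f(c)$.

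\begin{problem}[\cite{Ukkonen17}]
\label{prob:rcc}
Given a multiset $\triplets$ of triplets over $U$, find a clustering $f$ that minimises the number $s(f,\triplets)$ of triplets that it does not satisfy.
\end{problem}

We call $\triplets$ {\em complete} if it has exactly one triplet for each 3-subset of $U$. A distance matrix without ties produces a complete set, but a complete set may also contain arbitrary errors.

\subsection{A necessary condition}
Consider a clustering with clusters $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. The {\em type} of a 3-subset, or of a triplet, is the number of clusters that it meets. Only triplets of type 2 can be satisfied. We call a clustering {\em merge-stable} if no merge of two clusters lowers its cost. Optimal clusterings are merge-stable.

\begin{lemma}
\label{lemma:merge}
Let $f$ be merge-stable for an arbitrary $\triplets$, and let $W$ be a union of clusters of $f$. Among the triplets of $\triplets$ that lie inside $W$, there are at least as many of type 2 as of type 3.
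\end{lemma}
\begin{proof}
Merging $C_i$ and $C_j$ can lose only type 2 triplets inside $C_i\cup C_j$. It gains every type 3 triplet whose close pair has one item in each of $C_i$ and $C_j$. Sum over all pairs of clusters in $W$. Each type 2 triplet inside $W$ is lost at most once, and each type 3 triplet inside $W$ is gained exactly once. No merge gains more than it loses.
\end{proof}

For complete sets, both counts depend on the sizes alone. Let $\kappa_{ij}=(n_i+n_j-2)/2$, so that $C_i\cup C_j$ contains $n_in_j\kappa_{ij}$ sets of type 2. Put
\[
\Delta_t=\sum_{i<j\le t}n_in_j\kappa_{ij}-\sum_{i<j<l\le t}n_in_jn_l .
\]
\begin{definition}
A sequence $n_1\le\dots\le n_k$ of positive integers is {\em admissible} if $\Delta_t\ge0$ for every $t\le k$.
\end{definition}
Write $S_t$, $Q_t$ and $R_t$ for the sums of $n_i$, $n_i^2$ and $n_i^3$ over $i\le t$. Expanding the definition gives
\begin{align}
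6\Delta_t&=(6S_t+3)Q_t-5R_t-S_t^3-3S_t^2, \label{eq:closed}\\
\Delta_t&=\Delta_{t-1}+\tfrac12\, n_t\,E_t(n_t), \label{eq:incr}
\end{align}
where $E_t(x)=S_{t-1}(x-2)+2Q_{t-1}-S_{t-1}^2$.

\subsection{The attainable cluster sizes}
\begin{theorem}
\label{thm:sizes}
Let $n_1\le\dots\le n_k$ be positive integers with sum $n$.
\begin{enumerate}
\item[(a)] If these are the cluster sizes of an optimal solution for a complete $\triplets$, then they are admissible and $n_k\le(6n+2)/7$.
\item[(b)] If they are admissible and $n_k\le n/2$, then they are the cluster sizes of an optimal solution for some complete $\triplets$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), admissibility is Lemma~\ref{lemma:merge} with $W=C_1\cup\dots\cup C_t$. Next split $C_k$ in two by independent fair coins. In expectation this gains $\frac14\binom{n_k}{3}$ triplets and loses at most $\frac12\binom{n_k}{2}(n-n_k)$. By optimality the gain is at most the loss, which gives the bound on $n_k$. For (b), see Appendix~\ref{app:sizes}.
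\end{proof}

\begin{corollary}
\label{cor:five}
For a complete $\triplets$, no five clusters of an optimal solution have the same size. Four clusters of equal size $m$ can form an optimal solution for every $m\ge3$.
\end{corollary}
\begin{proof}
Five clusters of size $m$ span $10m^2(m-1)$ sets of type 2 and $10m^3$ sets of type 3, contrary to Lemma~\ref{lemma:merge}. The sequence $m,m,m,m$ is admissible for $m\ge3$.
\end{proof}

Part (b) says more than that some merge-stable clustering exists. The prescribed clustering must also beat every solution that cuts its clusters apart and reassembles the pieces. The proof has two ingredients. The first shows that the $k$ inequalities in the definition imply one inequality for every graph on the clusters.

\begin{lemma}
\label{lemma:hall}
Let $x_1,\dots,x_k>0$ and $0\le a_1\le\dots\le a_k$. For a graph $G$ on $\{1,\dots,k\}$ put
\[
\Psi(G)=\sum_{\text{edges }ij}x_ix_j\frac{a_i+a_j}{2}-\sum_{\text{triangles }ijl}x_ix_jx_l .
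\]
For some $t\ge1$, the minimum of $\Psi$ is attained by the clique on $\{1,\dots,t\}$, with all other vertices isolated.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hall}.
\end{proof}

This lets us spread the type 3 triplets over the pairs of clusters so that no merge is profitable. The second ingredient compares a ground truth $g$, with clusters $C_1,\dots,C_k$, against an arbitrary clustering $f$. From here on, types refer to $g$ unless we say otherwise. Call a pair {\em split} if $g$ puts it together and $f$ does not, and {\em joined} in the opposite case. Let $P_i$ count the split pairs in $C_i$, and let $J_{ij}$ count the joined pairs in $C_i\times C_j$. Write $P$ and $J$ for the totals.

\begin{lemma}
\label{lemma:compare}
Let $\triplets$ be complete, and suppose that $g$ satisfies all its type 2 triplets. The number $L(f)$ of type 2 triplets that $f$ does not satisfy obeys
\begin{equation}
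\label{eq:loss}
L(f)\ge\sum_i P_i\frac{n-n_i}{2}+\sum_{i<j}J_{ij}\kappa_{ij}.
\end{equation}
If $Y(f)$ is the number of type 3 triplets that $f$ satisfies, then
\begin{equation}
\label{eq:compare}
\begin{split}
s(f,\triplets)-s(g,\triplets)\ge{}&\sum_iP_i\frac{n-2n_i+2}{2}\\
&+\sum_{i<j}J_{ij}\kappa_{ij}-Y(f).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
A split pair in $C_i$ lies in $n-n_i$ sets of type 2, and a joined pair in $C_i\times C_j$ lies in $2\kappa_{ij}$ of them. The triplets on these sets are not satisfied by $f$. As observed in \cite[Lemma 2]{Ukkonen17}, a clustering can be wrong on at most two of the three pairs of a triplet. This gives \eqref{eq:loss}.

A triplet inside $C_i$ that $f$ satisfies contains exactly two split pairs, so there are at most $P_i(n_i-2)/2$ such triplets. Subtracting these and $Y(f)$ from $L(f)$ gives \eqref{eq:compare}.
\end{proof}

\section{The number of clusters}
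\label{sect:number}
To fit many clusters into few items, it is natural to choose the sizes greedily. Let $\gamma_1=1$, and let $\gamma_t$ be the least integer such that $\gamma_1,\dots,\gamma_t$ is admissible. Put $N_t=\gamma_1+\dots+\gamma_t$. Table~\ref{tbl:greedy} lists the first values.

\begin{table}[h]
\centering
\caption{The greedy sizes $\gamma_k$ and their sums $N_k$.}
\label{tbl:greedy}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|rrrrrrrrrrrr}
\hline
$k$&1&2&3&4&5&6&7&8&9&10&11&12\\
\hline
$\gamma_k$&1&1&2&3&5&8&12&19&29&46&72&112\\
$N_k$&1&2&4&7&12&20&32&51&80&126&198&310\\
\hline
\end{tabular}
\end{table}

It is not evident that greedy is best. By \eqref{eq:incr}, one oversized cluster creates slack that later clusters can spend. The next theorem shows that this never pays.

\begin{theorem}
\label{thm:number}
For every $k\ge3$, the least $n$ for which some complete set of triplets on $n$ items has an optimal solution with $k$ clusters is $N_k$. The ratio $N_k/\rho^k$ converges to a positive limit, where
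\[
\rho=\frac{\sqrt{17}-1}{2}=1.5615\ldots
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:number}.
\end{proof}

Over complete instances with at most $n$ items, the largest number of clusters in an optimal solution is thus
\[
\log_\rho n+O(1),\qquad\text{where }\log_\rho n\approx2.24\ln n .
\]
The upper bound uses only admissibility, so it holds for every merge-stable clustering.

\section{Noise-free Euclidean instances}
\label{sect:euclid}
The triplets built for Theorem~\ref{thm:sizes}(b) need not come from a distance function, and their optimum need not be unique. We now show that requiring both changes little.

Call a list of sizes {\em Euclidean-attainable} if for every $\Lambda>1$ there are a point set in Euclidean space, with distinct pairwise distances, and a clustering $g$ with these sizes such that:
\begin{itemize}
\item every distance between clusters is at least $\Lambda$ times every distance within a cluster, and
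\item $g$ is the unique optimal solution for the complete set of triplets of the point set.
\end{itemize}
For positive proportions $x_1\le\dots\le x_k$ with sum 1, put
\[
\delta_t(x)=\sum_{i<j\le t}x_ix_j\frac{x_i+x_j}{2}-\sum_{i<j<l\le t}x_ix_jx_l .
\]
If $n_i/n\to x_i$, then $\Delta_t/n^3\to\delta_t(x)$. So if some $\delta_t(x)$ is negative, a ground truth with these proportions is not optimal for large $n$, regardless of separation and diameters.

\begin{theorem}
\label{thm:euclid}
\begin{enumerate}
\item[(a)] Suppose that $\delta_t(x)>0$ for $2\le t\le k$ and $x_k<3/4$. If $n_i/n\to x_i$ for all $i$, then $n_1,\dots,n_k$ are Euclidean-attainable for all large $n$.
\item[(b)] There is a constant $B$ such that, for every $k\ge3$, some list of $k$ sizes with sum at most $B\rho^k$ is Euclidean-attainable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:euclid}.
\end{proof}

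Part (a) settles all proportions with $x_k<3/4$, apart from the boundary cases where some $\delta_t(x)$ with $t\ge2$ vanishes. Part (b) shows that $\log_\rho n+O(1)$ is also the right answer for clean geometric data.

\section{Practical considerations}
\label{sect:practice}
\subsection{Sampled comparisons}
A crowdsourcing budget rarely allows all $\binom n3$ comparisons. However, Lemma~\ref{lemma:merge} involves only which questions were asked, so the restriction survives sampling.

\begin{theorem}
\label{thm:sample}
Let $0<\varepsilon\le1$ and $m\ge8\varepsilon^{-2}n\ln(71/\varepsilon)$. Draw $m$ 3-subsets of $U$ independently and uniformly. With probability at least $1-e^{-n}$ the following holds for every way of answering them. The sizes $n_1\le\dots\le n_k$ of every merge-stable clustering satisfy $\Delta_t\ge-\varepsilon\binom n3$ for all $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sample}.
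\end{proof}

For $k$ equal clusters, $\Delta_k/\binom n3$ tends to $-(k-1)(k-5)/k^2$. Moving $o(n)$ items does not change this limit. So for fixed $k\ge6$, once $m$ exceeds a constant times $n$, optimal solutions differ from a balanced ground truth on a constant fraction of the items, with high probability.

The theorem also limits the number of sizeable clusters. By \eqref{eq:closed} we have $6\Delta_t\le6n_tS_t^2-S_t^3$. Hence $n_t\ge S_t/12$ as long as $S_t^3\ge2\varepsilon n^3$. It follows that $O(\log(2/\varepsilon))$ clusters cover all but $(2\varepsilon)^{1/3}n$ items.

\subsection{A cost that allows all proportions}
A clustering that puts three items all together, or all apart, makes no prediction about their outlier. Problem~\ref{prob:rcc} charges this as a full error. Let us refund a part $\beta\ge0$ of the charge:
\[
s_\beta(f,\triplets)=s(f,\triplets)-\beta\cdot\#\{\text{triplets of type 1 or 3 under }f\}.
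\]
Like the null model term in modularity, the refund can be set at the level of chance, which is $\beta=1/3$. No smaller value will do.

\begin{theorem}
\label{thm:repair}
\begin{enumerate}
\item[(a)] Let $\beta<1/3$ and let $\triplets$ be complete. If a minimiser of $s_\beta$ consists of $k$ clusters of equal size, then $k<2+3(1-\beta)/(1-3\beta)$.
\item[(b)] Let $k\ge2$ be fixed and $n_i/n\to x_i>0$ for all $i$. For all large $n$, the sizes $n_1,\dots,n_k$ are Euclidean-attainable for the cost $s_{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

The instances in (b) are not contrived. The proof shows that $s_{1/3}$ recovers a separated ground truth with high probability when the distances within clusters, and those between clusters, are ordered uniformly at random.

\subsection{The reported experiments}
The synthetic experiment of \cite{Ukkonen17} has 160 items and includes complete sets of triplets (the setting $a=1$). On these, with a ground truth of 16 clusters, the heuristic \textsf{Ls-AD-VC} is reported to return 16 clusters. Since $N_{11}=198>160$, an optimal solution of Problem~\ref{prob:rcc} on such an input has at most 10 clusters. Neither the ground truth nor an output with 16 clusters is even merge-stable.

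There is no contradiction. The heuristic moves one item at a time, and it first deletes a vertex cover of the conflicts between triplets, which leaves an incomplete instance. But its success on these inputs cannot be explained by its finding the minimum of the stated cost. An exact solver would have missed the ground truth.

\section{Conclusion and Future Work}
Although Problem~\ref{prob:rcc} has no parameter for the number of clusters, its cost function carries a strong preference of its own. We described this preference exactly for complete inputs without a majority cluster, found the largest possible number of clusters, and showed that a refund of one third makes every proportion attainable.

Some cases remain open. Our asymptotic characterisation does not cover a largest cluster that holds between $3/4$ and $6/7$ of the items. Our Euclidean instances have dimension up to $n-1$, and we do not know the right growth rate in a fixed dimension. It would also be useful to learn exactly how much the vertex cover step of \cite{Ukkonen17} enlarges the range of clusterings that can be found.

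\appendix
\subsection{Proof of Lemma~\ref{lemma:hall}}
\label{app:hall}
\begin{proof}
We use shifting \cite{Frankl87}. Let $G$ be a minimiser with as many edges as possible. If it has no edges, take $t=1$. For a vertex set $A$, let $e(A)$ be the sum of $x_lx_{l'}$ over the edges $ll'$ inside $A$.

Fix $i<j$. Let $A_i$ and $A_j$ be their neighbourhoods outside $\{i,j\}$, and let $M=A_j\setminus A_i$. Deleting the edges from $j$ to $M$ destroys no triangle through $i$, and it cannot lower $\Psi$. Therefore
\[
\sum_{l\in M}x_l\frac{a_j+a_l}{2}\le e(A_j)-e(A_j\setminus M).
\]
The right side is at most $e(A_i\cup M)-e(A_i)$, because $A_j\setminus M\subseteq A_i$. As $a_i\le a_j$, adding all edges from $i$ to $M$ does not raise $\Psi$. By the choice of $G$ we get $M=\emptyset$. So whenever $jl$ is an edge, $i<j$ and $i\ne l$, the pair $il$ is also an edge.

Let $t$ be the largest non-isolated vertex. Its neighbourhood is then $\{1,\dots,r\}$ for some $r<t$, and each of these vertices is adjacent to all other vertices up to $t$. Put $\sigma=x_1+\dots+x_r$. Deleting all edges at $t$ cannot lower $\Psi$, so
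\[
\sigma a_t/2\le e(\{1,\dots,r\})\le\sigma^2/2,
\]
that is, $a_t\le\sigma$. If $r<t-1$, adding the edge between $t-1$ and $t$ changes $\Psi$ by at most $x_{t-1}x_t(a_t-\sigma)\le0$, contrary to the choice of $G$. Hence $r=t-1$, and $G$ is the clique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sizes}(b)}
\label{app:sizes}
For clusterings $g$ and $f$, the {\em core} of $C_i$ is a largest subset of $C_i$ on which $f$ is constant. Let $u_i$ be the number of items of $C_i$ outside the core. Every item of $C_i$ is separated by $f$ from at least $u_i$ others, so
\begin{equation}
\label{eq:core}
P_i\ge u_in_i/2 .
\end{equation}
For items $a,b$ in different clusters of $g$, let $w(a,b)$ be the number of type 3 triplets with close pair $\{a,b\}$. Then $Y(f)$ is at most the sum of $w$ over the joined pairs.

\begin{proof}
Let $g$ have the given sizes. We answer the type 2 sets in agreement with $g$, and the type 1 sets arbitrarily.

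{\em A fractional assignment for type 3.} Give each index triple $\{i,j,l\}$ a supply $n_in_jn_l$, to be divided among its three index pairs. Give the pair $\{i,j\}$ the capacity $n_in_j\kappa_{ij}$. Lemma~\ref{lemma:hall} with $x_i=n_i$ and $a_i=n_i-1$ shows that $\Psi(G)\ge\min_t\Delta_t\ge0$ for all $G$. So the supply of any family of triples is at most the capacity of the pairs that they contain. By the max-flow min-cut theorem \cite{FordF62}, there are $p_{ij|l}\ge0$ with $p_{ij|l}+p_{il|j}+p_{jl|i}=1$ and
\[
\bar w_{ij}:=\sum_{l\ne i,j}p_{ij|l}\,n_l\le\kappa_{ij}.
\]

{\em Rounding.} Send one unit of flow from a source to each type 3 set of items, and divide it among the three item pairs of the set according to $p$. Each pair in $C_i\times C_j$ receives $\bar w_{ij}$ and passes it to a node $\{i,j\}$, which passes everything to a sink. By the integrality theorem for flows with lower and upper bounds \cite{FordF62}, there is an integral flow in which the value on each arc is rounded up or down.

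This flow selects a close pair in every type 3 set, and so completes $\triplets$. On $C_i\times C_j$ we have $w\in\{\lfloor\bar w_{ij}\rfloor,\lceil\bar w_{ij}\rceil\}$. The sum of $w$ over $C_i\times C_j$ is at most $n_in_j\kappa_{ij}$, since this number is an integer.

{\em Optimality.} Fix any $f$. We claim that
\begin{equation}
\label{eq:parity}
\sum_{\text{joined }(a,b)\in C_i\times C_j}\bigl(w(a,b)-\kappa_{ij}\bigr)\le\frac{u_in_j+u_jn_i}{2}.
\end{equation}
If $\lceil\bar w_{ij}\rceil\le\kappa_{ij}$, no term is positive. Otherwise $\kappa_{ij}$ is a half-integer and $w-\kappa_{ij}=\pm\frac12$ throughout $C_i\times C_j$, with total at most zero. The left side is then at most $\frac12\min\{J_{ij},\,n_in_j-J_{ij}\}$. The pairs between the two cores are either all joined or all not joined, and at most $u_in_j+u_jn_i$ other pairs exist. This proves \eqref{eq:parity}.

Sum \eqref{eq:parity} over $i<j$ and use \eqref{eq:compare} and \eqref{eq:core}:
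\begin{align*}
s(f,\triplets)-s(g,\triplets)
&\ge\sum_iu_i\Bigl(\frac{n_i(n-2n_i+2)}{4}-\frac{n-n_i}{2}\Bigr)\\
&=\frac14\sum_iu_i(n_i-2)(n-2n_i).
\end{align*}
Every term is non-negative, since $n_i\le n/2$, and $u_i=0$ when $n_i=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:number}}
\label{app:number}
We need three lemmas. The first moves one item to a larger cluster. Put $n_0=1$. Since $Q_{t-1}\ge S_{t-1}$, for $t\ge2$ we have
\begin{equation}
\label{eq:neg}
E_t(x)<0\;\Longrightarrow\;x<S_{t-1}.
\end{equation}

\begin{lemma}
\label{lemma:transfer}
Let $n_1,\dots,n_k$ be admissible and $t<k$. Suppose that $n_t>n_{t-1}$ and that $n_1,\dots,n_{t-1},n_t-1$ is admissible. Let $r$ be the last index with $n_r=n_{t+1}$. Then decreasing $n_t$ by one and increasing $n_r$ by one gives an admissible sequence.
\end{lemma}
\begin{proof}
The new sequence is non-decreasing. We mark its quantities with primes. Suppose that it is not admissible, and let $v$ be the least index that minimises $\Delta'_v$. Then $\Delta'_v<0$, $v>t$ and $\Delta'_v<\Delta'_{v-1}$. Write $x=n'_v$, $S=S'_{v-1}$ and $Q=Q'_{v-1}$. By \eqref{eq:incr} and \eqref{eq:neg}, $E'_v(x)<0$ and $x<S$.

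If $v<r$, then $n'_{v+1}\le x+1$, and
\[
E'_{v+1}(x+1)=E'_v(x)+(2x-1)(x-S)<0 .
\]
As $E'_{v+1}$ is increasing, $\Delta'_{v+1}<\Delta'_v$. This contradicts the choice of $v$.

If $v\ge r$, put $y=n'_{v-1}\le x$. From $E'_v(x)<0$ and $Q\ge y^2$ we get $S(y-2)+2y^2<S^2$. The left side increases with $y$, and at $y=(3S+2)/5$ it equals $S^2+\frac{8}{25}(S-1)^2$. Hence $5y<3S+2$. The sum $\sigma=n_t+n_r=n'_t+n'_r$ therefore satisfies
\[
5\sigma\le5y+5x<4(S+x)+2 .
\]
The transfer lowers $n_tn_r$ by $d=n_r-n_t+1>0$. It leaves $S_v=S+x$ unchanged, raises $Q_v$ by $2d$, and raises $R_v$ by $3d\sigma$. By \eqref{eq:closed},
\[
6(\Delta'_v-\Delta_v)=3d\bigl(4(S+x)+2-5\sigma\bigr)>0 .
\]
This contradicts $\Delta'_v<0\le\Delta_v$.
\end{proof}

In the next lemma all quantities refer to the greedy sequence. Let $\varphi_t(x)=\Delta_{t-1}+xE_t(x)/2$ be the value of $\Delta_t$ when $\gamma_t$ is replaced by $x$.

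\begin{lemma}
\label{lemma:greedy}
For $t\ge3$ we have $\gamma_{t-1}<\gamma_t\le N_{t-1}$, and an integer $x\ge\gamma_{t-1}$ satisfies $\varphi_t(x)\ge0$ if and only if $x\ge\gamma_t$. For $t\ge4$ we also have $|E_t(\gamma_t)|<N_{t-1}$.
\end{lemma}
\begin{proof}
We show by induction that $\varphi_t(\gamma_{t-1})<0$ for $t\ge3$, and obtain the other statements on the way. First, $\gamma_2=1$ and $\varphi_3(1)=-1$.

Assume the claim for $t$. Since $\varphi_t$ is a convex quadratic, the stated equivalence follows, and $\gamma_t>\gamma_{t-1}$. Write $x=\gamma_t$ and $S=N_{t-1}$. From $\varphi_t(x-1)<0\le\Delta_{t-1}$ we get $E_t(x-1)<0$. Hence $E_t(x)<S$, and $x\le S$ by \eqref{eq:neg}. Also
\[
2\Delta_t=2\varphi_t(x-1)+E_t(x)+(x-1)S<xS .
\]
As $E_{t+1}(x)=E_t(x)+2x(x-1-S)$, it follows that
\begin{align*}
2\varphi_{t+1}(x)&<2xS+2x^2(x-1-S)\\
&=2x(x-1)(x-S)\le0 .
\end{align*}
This completes the induction. Finally,
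\[
\gamma_{t+1}E_{t+1}(\gamma_{t+1})\ge-2\Delta_t>-\gamma_tN_{t-1},
\]
which gives $E_{t+1}(\gamma_{t+1})>-N_t$.
\end{proof}

\begin{lemma}
\label{lemma:growth}
Let $n_1,n_2,\dots$ be positive and $q_i=Q_i/S_i^2$. Suppose that $q_{i_0}\le1/3$, and that for all $i\ge i_0$,
\[
n_{i+1}=S_i-2Q_i/S_i+\theta_i\le S_i,\qquad0\le\theta_i=O(S_i^{0.95}).
\]
Then $S_i/\rho^i$ converges to a positive limit.
\end{lemma}
\begin{proof}
Put $y_i=n_{i+1}/S_i=1-2q_i+\theta_i/S_i$. Then
\begin{equation}
\label{eq:q}
q_{i+1}=\frac{q_i+y_i^2}{(1+y_i)^2}.
\end{equation}
If $q_i\le1/3$ and $y_i\le1$, then $y_i\ge1/3$ and $q_{i+1}\le1/3$. So both bounds hold for all $i\ge i_0$. In particular $S_i$ grows geometrically, and $\sum_i\theta_i/S_i$ converges.

By \eqref{eq:q}, $q_{i+1}=F(q_i)+O(\theta_i/S_i)$, where
\[
F(q)=\frac7{32}+\frac12\Bigl(\frac1{1-q}-\frac54\Bigr)^2 .
\]
On $[0,1/3]$ we have $|F'|\le9/16$. The identity $\rho^2+\rho=4$ shows that $q^*=1-\rho/2$ is a fixed point of $F$. Hence $\sum_i|q_i-q^*|$ converges. Since
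\[
S_{i+1}/S_i=\rho-2(q_i-q^*)+\theta_i/S_i,
\]
the product of the ratios $S_{i+1}/(\rho S_i)$ converges to a positive number.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
Suppose that an optimal solution on $n$ items has $k$ clusters. Its sizes are admissible. Among all admissible sequences of length $k$ and sum $n$, take the lexicographically smallest. The hypothesis of Lemma~\ref{lemma:transfer} then fails for every $t<k$.

Every non-decreasing sequence of length one or two is admissible, so $n_1=n_2=1$. Let $t\ge3$, and suppose that $n_i=\gamma_i$ for $i<t$. Then $n_t\ge\gamma_t$. If $t<k$ and $n_t>\gamma_t$, Lemma~\ref{lemma:greedy} shows that the hypothesis of Lemma~\ref{lemma:transfer} holds, which is impossible. Hence $n_t=\gamma_t$ for all $t<k$, and $n_k\ge\gamma_k$. This gives $n\ge N_k$.

Conversely, $\gamma_k\le N_{k-1}$ means $\gamma_k\le N_k/2$, so Theorem~\ref{thm:sizes}(b) applies to $\gamma_1,\dots,\gamma_k$.

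For the growth rate, apply Lemma~\ref{lemma:growth} to the greedy sequence with $i_0=4$. Here $q_4=15/49$, and $\theta_i=2+E_{i+1}(\gamma_{i+1})/N_i$ lies in $(1,3)$ by Lemma~\ref{lemma:greedy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:euclid}}
\label{app:euclid}
Given $g$ and distinct real numbers $X_{ab}$ on the pairs of items, define a complete set $\triplets(g,X)$ as follows. Type 2 sets are answered in agreement with $g$. In every other set, the close pair is the one with the smallest $X_{ab}$.

\begin{lemma}
\label{lemma:embed}
For every $\Lambda>1$, the set $\triplets(g,X)$ comes from a Euclidean point set with distinct distances, in which every distance between clusters of $g$ is at least $\Lambda$ times every distance within a cluster.
\end{lemma}
\begin{proof}
We perturb a simplex, a standard way of realising an order on distances (see \cite{BiluL05}). View $X$ as a symmetric matrix with zero diagonal. For small $\eta>0$ the matrix $I-\frac\eta2X$ is positive definite, so it is the Gram matrix of vectors with squared distances $2+\eta X_{ab}$. Append to the vector of $a$ a large multiple of the unit vector indexed by $g(a)$. This adds one large constant to all squared distances between clusters, and changes no other distance.
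\end{proof}

We will choose $X$ at random. The next lemma controls all competing clusterings at once.

\begin{lemma}
\label{lemma:conc}
There is a constant $\nu_0$ with the following property. Let the $X_{ab}$ be independent with continuous distributions. Let $V$ be a union of $h$ clusters of $g$, where $\nu=|V|\ge\nu_0$ and $h\le4\ln\nu$. For every clustering $f$ of $V$, fix in advance an integer $D(f)$ that is at least the number of split pairs in $V$, and a family of at most $\nu D(f)$ 3-subsets of $V$. Let $Z(f)$ count the sets in this family whose triplet in $\triplets(g,X)$ is satisfied by $f$. With probability at least $1-1/\nu$, every $f$ satisfies
\[
Z(f)\le\E Z(f)+\nu^{0.9}\bigl(D(f)+\nu\bigr).
\]
\end{lemma}
\begin{proof}
McDiarmid's inequality \cite{McDiarmid89} concerns a function of independent variables that changes by at most $c_e$ when only the variable $e$ changes. It states that the function exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_ec_e^2)$.

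Fix $f$ and put $z=D(f)+\nu$. We may take $c_e\le\nu$ to be the number of sets in the family that contain the pair $e$. Then $\sum_ec_e\le3\nu z$, so $\sum_ec_e^2\le3\nu^2z$. The bound fails for $f$ with probability at most $\exp(-\frac23z\nu^{-0.2})$.

Next we count the clusterings with a given $z$. Let $u=\sum_iu_i$, summed over the clusters in $V$. By \eqref{eq:core}, $z\ge\sum_iu_i^2/2\ge u^2/(2h)$. The clustering is determined by the labels of the $h$ cores and a list of $\lfloor\sqrt{2hz}\rfloor$ labelled items, with repetitions allowed, that includes all items outside the cores. Since $\nu$ labels suffice, there are at most $\nu^{h+2\sqrt{2hz}}$ such clusterings.

As $z\ge\nu$ and $h\le4\ln\nu$, this is at most $\exp(\frac13z\nu^{-0.2})$ for large $\nu$. The total failure probability is at most $\sum_{z\ge\nu}\exp(-\frac13z\nu^{-0.2})\le1/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(a)]
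{\em The distribution.} For an index pair $e=\{i,j\}$ put $K_e=x_ix_j(x_i+x_j)/2$. For an index triple $\tau$ let $x_\tau$ be the product of its three proportions. The inequalities $\delta_t(x)>0$ are strict, so for a small $\eta>0$ Lemma~\ref{lemma:hall} with $a_i=(1-2\eta)x_i$ gives $\Psi(G)\ge0$ for all $G$.

Given numbers $\theta_e\ge0$, apply this to the graphs $\{e:\theta_e>\lambda\}$ and integrate over $\lambda\ge0$:
\[
\sum_\tau x_\tau\min_{e\subset\tau}\theta_e\le(1-2\eta)\sum_eK_e\theta_e .
\]
The function
\[
\Phi(\theta)=(1-\eta)\sum_eK_e\theta_e+\sum_\tau x_\tau\ln\sum_{e\subset\tau}\exp(-\theta_e)
\]
is therefore at least $\eta\sum_eK_e\theta_e$, and so has a minimiser on $\theta\ge0$. There all partial derivatives are non-negative, which says that
\[
\sum_{l\ne i,j}x_l\,p_{ij|l}\le(1-\eta)\frac{x_i+x_j}{2},
\]
where
\[
p_{ij|l}=\frac{\exp(-\theta_{ij})}{\exp(-\theta_{ij})+\exp(-\theta_{il})+\exp(-\theta_{jl})} .
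\]
(This is the usual maximum likelihood argument for fitting a Luce choice model \cite{Luce59}.)

Choose the $X_{ab}$ independently, exponential with rate $\exp(-\theta_{ij})$ on $C_i\times C_j$, and uniform on $(0,1)$ inside clusters. In a set that meets $C_i,C_j,C_l$, the close pair lies in $C_i\times C_j$ with probability $p_{ij|l}$. Hence $\E w(a,b)\le\kappa_{ij}-\Omega(n)$ on $C_i\times C_j$. Implicit constants in this proof depend on $x$.

{\em The comparison.} Apply Lemma~\ref{lemma:conc} with $V=U$ and $D(f)=P+J$. As the family, take the sets of type 1 or 3 under $g$ that have type 2 under $f$. Each of them contains a split or joined pair, so there are at most $nD(f)$. With this choice,
\[
s(f,\triplets)-s(g,\triplets)=L(f)-Z(f).
\]
At most $P_i(n_i-2)/2$ sets of the family lie inside $C_i$, and each is satisfied with probability $1/3$. The type 3 sets contribute to $\E Z(f)$ at most the sum of $\E w$ over the joined pairs. By \eqref{eq:loss} and $x_k<3/4$,
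\[
L(f)-\E Z(f)\ge\sum_iP_i\frac{3n-4n_i+2}{6}+\Omega(n)J,
\]
which is $\Omega(nD(f))$.

If $f\ne g$, then $f$ splits a cluster or merges two whole clusters, so $D(f)\ge\min_in_i-1=\Omega(n)$. The error term of Lemma~\ref{lemma:conc} is then $O(n^{0.9}D(f))$. For large $n$, with probability at least $1-1/n$, the clustering $g$ is the unique optimum. Lemma~\ref{lemma:embed} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(b)]
{\em The sizes.} Let $M$ be a large absolute constant. Put $n_1=n_2=n_3=M$, and for $i\ge3$,
\[
n_{i+1}=\bigl\lceil S_i-2Q_i/S_i+S_i^{0.95}\bigr\rceil .
\]
We have $q_3=1/3$. If $1/16\le q_i\le1/3$, then $1/3\le n_{i+1}/S_i\le9/10$ for large $M$, and \eqref{eq:q} gives $1/16\le q_{i+1}\le1/3$. So these bounds hold for all $i\ge3$, and
\begin{equation}
\label{eq:band}
S_i/4\le n_i\le9S_i/19,\qquad S_{i+1}\ge4S_i/3 .
\end{equation}
By Lemma~\ref{lemma:growth}, $n=S_k=O(\rho^k)$. Note also that for every $i\ge3$, including $i=3$ when $M$ is large,
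\begin{equation}
\label{eq:slack}
n_i\ge S_{i-1}-2Q_{i-1}/S_{i-1}+S_{i-1}^{0.95}.
\end{equation}

{\em The distribution.} For $a\in C_i$ and $b\in C_j$ with $j<i$ and $i\ge3$, let
\[
X_{ab}=-2i+\xi_{ab}+\zeta_{ab}.
\]
Here $\zeta_{ab}$ is uniform on $(0,1)$, and $\xi_{ab}$ is 0 with probability $2n_j/S_{i-1}$ and 1 otherwise. This probability is at most 1 by \eqref{eq:band} and $n_1=n_2=S_2/2$. All other $X_{ab}$ are uniform on $(0,1)$, and all choices are independent.

In a type 3 set, the close pair now always contains the item from the cluster of highest index. Let $a\in C_i$, $b\in C_j$ and $c\in C_l$, where $j,l<i$ and $j\ne l$. Write $S=S_{i-1}$ and $Q=Q_{i-1}$. Then
\[
\Pr[X_{ab}<X_{ac}]=\frac12+\frac{n_j-n_l}{S}.
\]
Summing over $c$ and using \eqref{eq:slack},
\begin{equation}
\label{eq:mean}
\E w(a,b)=\frac{S-2Q/S+n_j}{2}\le\kappa_{ij}+1-\frac{S_{i-1}^{0.95}}{2}.
\end{equation}

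{\em The comparison.} For each $i\ge3$, let $V_i=C_1\cup\dots\cup C_i$ and $J_i=\sum_{j<i}J_{ij}$. Apply Lemma~\ref{lemma:conc} to $V_i$, with $D_i(f)$ equal to $J_i$ plus the number of split pairs in $V_i$. As the family, take the type 3 sets in $V_i$ that contain a joined pair with an item in $C_i$. Call the resulting count $Z_i(f)$.

By \eqref{eq:band}, $i\le4\ln S_i$ and $\sum_{i\ge3}1/S_i<1$. So some outcome $X$, with distinct values, satisfies the conclusion of the lemma for all $i$. Fix it. Every type 3 triplet satisfied by $f$ is counted at the highest index that it meets, so $Y(f)=\sum_iZ_i(f)$.

If $J_i=0$, then $Z_i(f)=0$. If $J_i>0$, then either $C_i$ is split and $P_i\ge n_i-1$, or it is not and $J_i\ge n_i$. In both cases $D_i(f)\ge n_i\ge S_i/4$, so the error term is at most $5S_i^{0.9}(J_i+P)$. For large $M$ we have $5S_i^{0.9}+2\le S_{i-1}^{0.95}/2$. With \eqref{eq:mean}, this gives in every case
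\[
Z_i(f)\le\sum_{j<i}J_{ij}(\kappa_{ij}-1)+5S_i^{0.9}P .
\]
By \eqref{eq:band}, $\sum_{i\ge3}S_i^{0.9}\le5n^{0.9}$, and $n-2n_i\ge n/19$ for all $i$. Also $\kappa_{12}\ge1$. Substituting in \eqref{eq:compare},
\[
s(f,\triplets)-s(g,\triplets)\ge J+P\Bigl(\frac n{38}-25n^{0.9}\Bigr).
\]
For large $M$ this is positive unless $f=g$. Lemma~\ref{lemma:embed} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}
\begin{proof}
Given a partition of a subset $W\subseteq U$, give a 3-subset the value $+1$ if it lies in $W$ and meets two parts, $-1$ if it lies in $W$ and meets three parts, and $0$ otherwise. We compare the mean value on the sample with the true mean over all 3-subsets.

Let $\ell=\lceil24/\varepsilon\rceil$. At most $(\ell+1)^n\le(26/\varepsilon)^n$ partitions of subsets have at most $\ell$ parts. For each of them, McDiarmid's inequality shows that the sample mean exceeds the true mean by more than $\varepsilon/2$ with probability at most $\exp(-m\varepsilon^2/8)\le(\varepsilon/71)^n$. So with probability at least $1-e^{-n}$ this happens for none of them.

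Now take any partition of any $W$. Colour its parts independently and uniformly with $\ell$ colours, and merge parts of equal colour, as is done for modularity in \cite{DinhT11}. The value of a given set changes with probability at most $3/\ell$, and by at most 2. In expectation, each of the two means thus changes by at most $\varepsilon/4$. Hence the sample mean of the original partition exceeds its true mean by at most $\varepsilon$.

For the $t$ smallest clusters of a merge-stable clustering, the sample mean is non-negative by Lemma~\ref{lemma:merge}, whatever the answers. The true mean is $\Delta_t/\binom n3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}
\label{app:repair}
\begin{proof}
Minimising $s_\beta$ is the same as maximising a score. A triplet scores 1 if it is satisfied, $\beta$ if it has type 1 or 3 under the clustering, and 0 otherwise.

For (a), let the clusters have size $m$, where we may assume $k\ge3$. Sum the change of score over all merges of two clusters. A type 3 triplet is affected by three merges and gains $1-3\beta$ in total. A type 2 triplet is affected by one merge and loses at most $1-\beta$. Optimality gives
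\[
(1-3\beta)\tbinom k3m^3\le(1-\beta)\tbinom k2m^2(m-1),
\]
and hence $(1-3\beta)(k-2)<3(1-\beta)$.

For (b), let all $X_{ab}$ be independent and uniform on $(0,1)$, and let $\triplets=\triplets(g,X)$. Use the same $D(f)$, family and count $Z(f)$ as in the proof of Theorem~\ref{thm:euclid}(a). Each set in the family is satisfied by $f$ with probability exactly $1/3$. So on the family, $f$ scores $Z(f)$ and $g$ scores $\E Z(f)$. On the other sets of type 1 or 3 under $g$, both score $1/3$. On each of the $L(f)$ type 2 triplets that it does not satisfy, $f$ scores at least $2/3$ less than $g$. Therefore
\[
s_{1/3}(f,\triplets)-s_{1/3}(g,\triplets)\ge\tfrac23L(f)-\bigl(Z(f)-\E Z(f)\bigr).
\]
By \eqref{eq:loss}, $L(f)=\Omega(nD(f))$. By Lemma~\ref{lemma:conc}, with probability at least $1-1/n$ the term in parentheses is at most $O(n^{0.9}D(f))$ for all $f\ne g$. So for large $n$ the clustering $g$ is the unique minimiser, and Lemma~\ref{lemma:embed} applies.
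\end{proof}

\end{document}
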